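# From One Budget to Many: Version AoI in Line Networks with Rate-Constrained Relays and Lossy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Version Age of Information (VAoI) counts the source versions that a receiver is missing. On a line of erasure links, its minimum average is known when only the source has a transmission budget and the source hears every acknowledgment (ACK). We allow a budget at every node and lossy or absent ACKs, assuming Bernoulli version generation and independent memoryless links. First, when the source is the bottleneck and has reliable ACKs, we prove that the mixed threshold policy minimizes every tail probability of the VAoI at every node. Second, for arbitrary lines, we determine the optimal excess of the average VAoI over the unconstrained network, up to universal constants in the value and in the budgets. Third, we find the sharp asymptotics for $N+1$ identical links with budget $\alpha$, ACK delivery probability $f$, and fixed success and version generation probabilities $\rho<1$ and $p_g$. As $M=\min\{N+1,\alpha^{-2}\}$ grows, the optimal excess is asymptotic to
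$$\frac{p_g}{2\alpha}\cdot\frac{1-(1-\rho f)^K}{\rho f},\qquad K=\log_{1/(1-\rho)}M,$$
uniformly in $f$, where the second factor is $K$ for $f=0$. In this regime, the cost of missing feedback grows logarithmically with the number of hops and saturates at about $\alpha^{-2}$ hops.

## I. Introduction

Status updates often reach their destination through relays that are as short of energy as the sensor that produced them. Mesh networks and satellite chains are examples. Their reverse links are also imperfect, so a relay may not know whether its packet arrived. Each node must then divide a small budget between forwarding new content and repeating old content.

The Age of Information (AoI) [3] measures staleness in time, whereas the VAoI [4] measures it in content changes. Delfani and Pappas [1, Theorems 1 and 2] showed that a mixture of two consecutive thresholds minimizes the average VAoI of a rate-constrained source. They also showed that relays with success probabilities $\rho_i$ add $p_g\sum_i 1/\rho_i$ to this average. Their result and its extension [2] assume that relays may transmit as often as they wish and that the source has reliable feedback. Optimality is established for the mean.

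This paper strengthens that conclusion and then removes both assumptions. It makes three contributions.

1. We give an explicit lower bound on the whole VAoI distribution at every node. The mixed threshold policy attains it when the source has reliable ACKs and is the bottleneck (Theorem 1). This contains the optimality results of [1], [2] for the average VAoI.
2. For arbitrary budgets, success probabilities and ACK losses, we bound the optimal excess VAoI from both sides by one explicit quantity. The two bounds differ by universal constants, including a rescaling of the budgets (Theorem 2).
3. For identical unreliable links, we find the optimal excess with its sharp constant as the line becomes long and the budget small. The two limits may be taken at any relative speed, and the ACK quality is arbitrary (Theorem 3).

Sections II and III cover earlier work and the model. Section IV treats a bottleneck at the source, and Section V treats general budgets and feedback. Section VI evaluates the formulas, and Section VII closes the paper. Proofs are in the appendices.

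## II. Related Works

For a single link, Ceran, Gündüz and György [5] proved that a randomized threshold minimizes the average AoI under a transmission constraint with ARQ. Sun and Cyr [6] treated nonlinear age penalties under a sampling constraint. Feng and Yang [7] compared updating with and without feedback for an energy-harvesting source. Banerjee and Ulukus [8] studied sampling and transmission tradeoffs under delayed feedback.

For multi-hop networks, Bedewy, Sun and Shroff [9] proved stochastic optimality of preemptive last-generated-first-served forwarding, with exponential service and no budgets. Gu et al. [10] considered two hops under a resource constraint. Under stationary randomized scheduling [11] or independent renewal updating [12], each link contributes a separate term to the age. The cost of a per-node budget under such policies is therefore linear in the number of hops. The work closest to ours is [2]. It derives VAoI distributions and relay update rates when unconstrained relays retransmit until they hear an error-free ACK. The policy in our Theorem 1 is that of [1], [2], and the new part is the distributional converse.

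Several of our tools are classical. Lemma 1 uses the path-switching argument of Karlin and McGregor [13], and it is a version of the square-root decay of the density of coalescing walks [14]. Lemma 2 is a truncated form of Little's law. A logarithm of the number of hops also appears in the block lengths that Niesen, Fragouli and Tuninetti [15] found for maintaining throughput on a line.

## III. System Model

*Network:* Node $0$ is the source, nodes $1,\dots,N$ are relays, and node $N+1$ is the destination. Link $i$ joins node $i$ to node $i+1$. Each slot $t\ge0$ has the following binary random variables:

- $G(t)$ indicates a new version and has mean $p_g\in(0,1]$.
- $C_i(t)$ indicates that link $i$ would deliver a packet and has mean $\rho_i\in(0,1]$.
- $B_i(t)\le C_i(t)$ indicates that the ACK would also arrive and has mean $\rho_if_i$, where $f_i\in[0,1]$.

The variables $G(t)$ and the pairs $(C_i(t),B_i(t))$ are mutually independent. Let $a_i(t)=1$ if node $i$ transmits in slot $t$, and $a_i(t)=0$ otherwise. The node hears an ACK at the end of the slot if $a_i(t)B_i(t)=1$. The stored versions start at zero and satisfy $V_0(t+1)=V_0(t)+G(t)$ and
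$$V_{i+1}(t+1)=\begin{cases}V_i(t),&a_i(t)C_i(t)=1,\\ V_{i+1}(t),&\text{otherwise.}\end{cases}$$
The VAoI of node $i$ is $\Delta_i(t)=V_0(t)-V_i(t)$. For $p_g=1$ it is the AoI.

*Update policies:* The action $a_i(t)$ may be any function of an independent shared random seed $U$ and of the values, before slot $t$, of $G$, $B_i$ and $(C_j,B_j)_{j<i}$. A node may thus know the entire upstream history, but it learns about its outgoing link only through ACKs. Our lower bounds hold for this whole class. The policies that we construct use only local information.

A policy is *feasible* for budgets $\boldsymbol\alpha\in(0,1]^{N+1}$ if
$$R_i:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[a_i(t)]\le\alpha_i,\qquad 0\le i\le N.$$
The setting of [1] is $f_0=1$ and $\alpha_1=\dots=\alpha_N=1$.

*Excess VAoI:* If all nodes always transmit, the average VAoI at the destination is $p_g\sum_{i=0}^N1/\rho_i$. The *excess* of a policy is
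$$X=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[\Delta_{N+1}(t)]-p_g\sum_{i=0}^N\frac1{\rho_i}.$$
Its infimum over feasible policies is denoted by $X^*(\boldsymbol\alpha)$.

*Notation:* Geometric variables take values in $\{1,2,\dots\}$. We write
$$q_i=1-\rho_i,\qquad v_i=\frac{q_i}{\rho_i^2},\qquad \sigma_i^2=\sum_{j<i}v_j,\qquad \kappa_i(x)=\frac{1-(1-\rho_if_i)^x}{\rho_if_i},$$
with $\kappa_i(x)=x$ if $f_i=0$. Thus $\sigma_i^2$ is the variance of the number of attempts needed to reach node $i$. For integer $k$, $\kappa_i(k)$ is the mean number of attempts of a node that stops at an ACK or after $k$ attempts. We use $0^0=1$, $q_i^\infty=0$ and $1/0=\infty$.

## IV. Analysis of VAoI with a Bottleneck at the Source

Let $r=q_0p_g/(1-q_0(1-p_g))$, and define
$$\psi_{-1}=1,\qquad \psi_n=\max\Big\{\psi_{n-1}-\frac{\alpha_0\rho_0}{p_g},\ r\psi_{n-1}\Big\}\quad(n\ge0).\tag{1}$$
Let $\Delta_1^*$ be the nonnegative integer variable with
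$$\mathbb P(\Delta_1^*>n)=(1-p_g)\psi_n+p_g\psi_{n-1}.$$
For $i\ge2$, let $\tau_{i-1}$ be a sum of independent geometric variables with parameters $\rho_1,\dots,\rho_{i-1}$. Given $\tau_{i-1}$, let $\beta_{i-1}$ be $\mathrm{Bin}(\tau_{i-1},p_g)$. Put $\Delta_i^*=\Delta_1^*+\beta_{i-1}$, with independent summands.

Under threshold $\theta$, the source transmits when $\Delta_1(t)\ge\theta$. The *mixed threshold policy* of [1, Theorem 1] chooses at time zero between the thresholds $\theta^*-1$ and
$$\theta^*=\Big\lceil\frac{p_g}{\rho_0}\Big(\frac1{\alpha_0}-1+\rho_0\Big)\Big\rceil,$$
with probabilities that make its average rate exactly $\alpha_0$. We combine it with relays that transmit until their current version is acknowledged. Version zero counts as acknowledged.

**Theorem 1.** *(a) Every feasible policy satisfies, for all $1\le i\le N+1$ and $n\ge0$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(\Delta_i(t)>n)\ \ge\ \mathbb P(\Delta_i^*>n).\tag{2}$$

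*(b) Suppose that $f_0=1$ and that each relay has $\alpha_i=1$ or $\alpha_i\rho_if_i\ge\alpha_0\rho_0$. Then the mixed threshold policy is feasible, and its time averages in (2) converge to the right-hand side. It minimizes the long-run average of $\mathbb E[\varphi(\Delta_i(t))]$ simultaneously for all nodes $i$ and all nondecreasing $\varphi$ of at most polynomial growth.*

*Proof.* See Appendix A.

The case of unconstrained relays and $\varphi(x)=x$ is the optimum of [1]. The same policy also minimizes all higher moments and all violation probabilities.

## V. Analysis of VAoI with General Budgets and Feedback

If a relay has a small budget or rarely hears an ACK, retransmitting until acknowledgment may be infeasible. We first analyze a different policy and then derive a converse for all policies.

### A. VAoI of the burst policy

The *burst policy* has an integer period $L\ge1$, attempt limits $k_i\in\{1,2,\dots,\infty\}$ and probabilities $\varepsilon_i\in(0,1]$.

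- In slot $t$ the source holds the *label* $\lfloor t/L\rfloor$. Labels start at zero and are stored and forwarded together with versions.
- When its label increases, node $i$ immediately starts a *burst*. It transmits in consecutive slots until it hears an ACK, has made $k_i$ attempts, or starts another burst.
- Node $i$ also transmits in every slot in which an independent coin of probability $\varepsilon_i$ succeeds.

Random delays let newer labels catch up with older ones and replace them. Distant relays therefore start fewer bursts and can afford longer ones. To quantify this, let
$$g_l(s)=1+\min\{t\ge s:C_l(t)=1\}.$$

**Lemma 1.** *For $j<i$, the map $g=g_{i-1}\circ\dots\circ g_j$ satisfies*
$$\mathbb P\big(g(s)\ne g(s+1)\big)\le(\sigma_i^2-\sigma_j^2)^{-1/2}.$$

*Proof.* See Appendix B.

**Proposition 1.** *If $\sum_iq_i^{k_i}\le1/4$, the burst policy satisfies*
$$R_i\le\varepsilon_i+\kappa_i(k_i)\min\Big\{\frac1L,\frac3{\sigma_i}\Big\},\qquad X\le p_g\Big(\frac{L-1}2+\sum_{i=0}^N\frac{q_i^{k_i}}{\varepsilon_i\rho_i}\Big).$$

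*Proof.* See Appendix C.

### B. VAoI of an arbitrary policy

Fix a feasible policy. Add a transmission at every node in each slot whose index is a perfect square, and keep all other actions as the same functions of $(U,G,C,B)$. This changes no rate and increases no VAoI. For lower bounds, we may therefore assume that every node transmits infinitely often.

A version is *born at* $u\ge1$ if $G(u-1)=1$. Node $i$ first holds this version or a newer one at time $t_i(u)$, where
$$t_0(u)=u,\qquad t_{i+1}(u)=1+\min\{t\ge t_i(u):a_i(t)C_i(t)=1\}.$$
In the interval $[t_i(u),t_{i+1}(u))$, let node $i$ transmit in $m_i$ slots and be idle in $w_i$ slots. Put $W=\sum_iw_i$.

Let $\mathbb P_T$ be the law obtained by choosing $u$ uniformly from $\{1,\dots,T\}$ and conditioning on $G(u-1)=1$. Throughout, $o(1)$ refers to $T\to\infty$ with everything else fixed.

**Lemma 2.** *Under $\mathbb P_T$, the $m_i$ are independent and geometric with parameters $\rho_i$. For every $H>0$,*
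$$\limsup_{T\to\infty}\mathbb E_T[\min\{W,H\}]\le X/p_g.\tag{3}$$
*Consequently, for all $h_0,\dots,h_N\ge0$,*
$$\limsup_{T\to\infty}\sum_ih_i\,\mathbb P_T(w_i\ge h_i)\le X/p_g.\tag{4}$$

*Proof.* See Appendix D.

The next proposition is the main step of the converse. If versions wait little, a node with a small budget cannot protect them all by long bursts, and some of them must stall there.

**Proposition 2.** *Fix a link $i$, a number $\delta\in(0,1]$, and integers $h>k\ge0$, $y\ge0$ and $z\ge1$. Put $n=y+2z+h$. Then*
$$\mathbb P_T(w_i\ge h-k)\ge q_i^k\Big[\mathbb P_T(W\le y)-\frac{\sigma_i^2}{z^2}-\frac2{\delta^2p_gn}-\frac{(1+\delta)n\alpha_i}{\kappa_i(k+1)}\Big]-o(1).\tag{5}$$

*Proof.* See Appendix E.

### C. Optimal VAoI

For a positive vector $\boldsymbol\alpha$ and an integer $L\ge1$, let $\ell_i=\max\{L,\sigma_i\}$ and
$$I_{\boldsymbol\alpha}(L)=\{i:\ \alpha_i<1,\ \alpha_i\rho_if_i\ell_i<1\}.$$
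Define the *critical period*
$$L^*(\boldsymbol\alpha)=\min\Big\{L\ge1:\ \sum_{i\in I_{\boldsymbol\alpha}(L)}\ell_i\,q_i^{\lfloor\alpha_i\ell_i\rfloor}\le\frac L4\Big\}.\tag{6}$$
It is finite, since the inequality holds for all large $L$.

**Theorem 2.** *For every $N$, every $p_g$ and all link parameters $(\rho_i,f_i,\alpha_i)$,*
$$\frac{p_g}8\,L^*(180\boldsymbol\alpha)-2\ \le\ X^*(\boldsymbol\alpha)\ \le\ p_g\,L^*(\boldsymbol\alpha/4).$$
*A feasible burst policy meets the upper bound.*

*Proof.* See Appendix F.

*Remark:* A link with $\alpha_i\rho_if_i\sigma_i\ge1$ never enters (6). With reliable ACKs, $L^*(\boldsymbol\alpha)$ is therefore at most the largest $\lceil1/(\alpha_i\rho_i)\rceil$ among links with $\alpha_i\rho_i\sigma_i<1$. The position of a weak relay matters as well as its budget.

For identical links, the two bounds can be made to agree asymptotically.

**Theorem 3.** *Fix $p_g\in(0,1]$ and $\rho\in(0,1)$. Let every link have success probability $\rho$, ACK probability $f$ and budget $\alpha$, and write $\kappa=\kappa_i$. Put*
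$$M=\min\{N+1,\alpha^{-2}\},\qquad K=\log_{1/(1-\rho)}M.$$
*As $M\to\infty$,*
$$X^*=\frac{p_g\,\kappa(K)}{2\alpha}\Big(1+O\Big(\frac{\ln\ln M}{\ln M}\Big)\Big),\tag{7}$$
*uniformly in $N$, $\alpha$ and $f\in[0,1]$. A feasible burst policy achieves (7).*

*Proof.* See Appendix G.

*Remark:* For $f=1$, (7) gives the low-rate value $p_g/(2\alpha\rho)$ of [1]. A fixed $f>0$ multiplies this value by $1/f$. Without ACKs,
$$X^*\sim\frac{p_g\min\{\ln(N+1),\ 2\ln(1/\alpha)\}}{2\alpha\ln(1/(1-\rho))}.$$
The same expression holds whenever $f\ln M\to0$, so such rare ACKs give no first-order gain.

## VI. Numerical Results

We evaluate the formulas for $p_g=0.3$, $\rho_i=0.8$ and $N=24$, as in [1], but impose $\alpha_i=0.05$ at every node. No simulation is involved.

With reliable ACKs, Theorem 1 gives $X^*\approx3.20$. The smallest possible long-run probability of $\Delta_1>7$ is $1/43$, compared with about $0.37$ under the randomized stationary policy of [1].

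Without ACKs, using the randomized stationary policy at every node gives $X=p_g\sum_i(1/\alpha_i-1)/\rho_i\approx178$. By Proposition 1, the burst policy with $L=89$, $k_i=4$ and $\varepsilon_i=0.005$ is feasible and has $X\le16.2$.

## VII. Conclusion

When the source is the bottleneck and has reliable feedback, the mixed threshold policy is optimal in distribution at every node. For arbitrary budgets and ACK losses, the critical period (6) determines the optimal excess up to universal constants in the value and the budgets. For long lines of identical unreliable links with small budgets, (7) gives the sharp constant. An exactly optimal policy outside the conditions of Theorem 1(b), and the second-order term in (7), remain open.

## Appendix A

*Proof of Theorem 1.*

**Node 1.** Let $Y(t)=\Delta_1(t)(1-a_0(t)C_0(t))$. Then $\Delta_1(t+1)=Y(t)+G(t)$, with independent summands. Every sequence of horizons has a subsequence along which the time averages of
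$$\mathbb P(\Delta_1(t)>n),\qquad \mathbb P(Y(t)>n),\qquad \mathbb P(\Delta_1(t)>n,\ a_0(t)=1)$$
converge for all $n\ge0$. Call the limits $d_n$, $e_n$ and $x_n$, and put $e_{-1}=1$. Then
$$d_n=(1-p_g)e_n+p_ge_{n-1},\qquad d_n-e_n=\rho_0x_n,\qquad x_n\le\min\{\alpha_0,d_n\}.$$
Given the two identities, $x_n\le\alpha_0$ is equivalent to $e_n\ge e_{n-1}-\alpha_0\rho_0/p_g$. Likewise, $x_n\le d_n$ is equivalent to $e_n\ge re_{n-1}$. The map in (1) is nondecreasing, so induction gives $e_n\ge\psi_n$. This proves (2) for $i=1$. Moreover, $e_n=\psi_n$ for all $n$ if $x_n=\min\{\alpha_0,d_n\}$ for all $n$.

The mixed threshold policy always transmits when $\Delta_1\ge\theta^*$, so $x_n=d_n$ for $n\ge\theta^*-1$. It transmits only when $\Delta_1\ge\theta^*-1$, so $x_n=\alpha_0$ for $n\le\theta^*-2$. All its subsequential limits therefore attain the bound.

**Other nodes.** Keep the process $a_0$ fixed and let all relays always transmit. This increases no VAoI. Extend the channel variables to negative times, where all versions are zero.

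Given $i\ge2$ and $t$, put $s_i=t$. For $j=i-1,\dots,1$, let $s_j$ be the last slot before $s_{j+1}$ with $C_j(s_j)=1$. Then $V_i(t)=V_1(s_1)$, and $\tau=t-s_1$ has the law of $\tau_{i-1}$. On $\{\tau=s\}$ with $s\le t$,
$$\Delta_i(t)=\Delta_1(t-s)+\sum_{t'=t-s}^{t-1}G(t').$$
The event $\{\tau=s\}$ involves only relay channels in slots $t-s,\dots,t-1$. This event and the two summands are thus mutually independent. Up to an error between $0$ and $\mathbb P(\tau_{i-1}>t)$, the probability $\mathbb P(\Delta_i(t)>n)$ equals
$$\sum_{s\le t}\sum_m\mathbb P(\tau_{i-1}=s,\ \beta_{i-1}=m)\,\mathbb P(\Delta_1(t-s)>n-m).\tag{8}$$
Averaging over $t$ and applying Fatou's lemma proves (a).

**Attainment.** A relay that transmits until acknowledgment is silent only when $V_{i+1}=V_i$. It therefore produces the same versions as a relay that always transmits. Dominated convergence in (8) gives the limits in (b).

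Relay $i$ receives new versions at rate at most $\alpha_0\rho_0$. It spends at most $1/(\rho_if_i)$ attempts on each in expectation, so the policy is feasible.

If $\Delta_1(t)\ge\theta^*+j$, the source attempted and failed in each of the last $j$ slots. This has probability at most $q_0^j$. Since $\Delta_i(t)\le\Delta_1(t-\tau)+\tau$, the independence above shows that all moments of $\Delta_i(t)$ are bounded in $t$. The average penalty hence converges to $\mathbb E[\varphi(\Delta_i^*)]$. No feasible policy does better, by (a), Fatou's lemma and the identity
$$\varphi(x)=\varphi(0)+\sum_{n\ge0}\big(\varphi(n+1)-\varphi(n)\big)\mathbf 1\{x>n\}.\qquad\blacksquare$$

## Appendix B

*Proof of Lemma 1.* By stationarity, take $s=0$. Place particles at node $j$ at times $0$ and $1$. A particle at node $l<i$ advances in slot $t$ if $C_l(t)=1$. From node $i$ onward, let it advance in every slot along an extended line. The particles meet if and only if $g(0)=g(1)$.

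Until they meet, the particles use different links. The probability of never meeting is therefore the same as for two independent copies of this Markov chain. These copies reach node $i$ at times $S$ and $1+S'$. Here $S$ and $S'$ are independent, and each is a sum of independent geometric variables with parameters $\rho_j,\dots,\rho_{i-1}$.

The copies cannot change order without meeting, so not meeting implies $S<1+S'$. A first meeting occurs at a node no later than $i$. Exchanging the paths after that meeting preserves their law and exchanges the two arrival times. Hence
$$\mathbb P(\text{no meeting})=\mathbb P(S<1+S')-\mathbb P(S>1+S')=\mathbb P(S-S'\in\{0,1\})\le2\,\mathbb P(S=S').$$
The second equality uses the symmetry of $S-S'$, and the inequality is Cauchy–Schwarz.

The characteristic function of a geometric variable with parameter $\rho_l$ has squared modulus $1/(1+4v_l\sin^2(\omega/2))$. With $\sigma^2=\sigma_i^2-\sigma_j^2$, Fourier inversion gives
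$$\mathbb P(S=S')\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{1+4\sigma^2\sin^2(\omega/2)}=\frac1{\sqrt{1+4\sigma^2}}\le\frac1{2\sigma}.\qquad\blacksquare$$

## Appendix C

*Proof of Proposition 1.*

**Excess.** Fix a label $b\ge1$, and let $s$ be the first time that node $i$ holds a label at least $b$. A burst starts at $s$. If $C_i=1$ somewhere in $[s,s+k_i)$, the node is still transmitting in the first such slot. Indeed, no ACK has arrived since $s$, and a new burst only restarts the count. Otherwise, which has probability $q_i^{k_i}$, the coin-driven transmissions succeed within a further expected $1/(\varepsilon_i\rho_i)$ slots.

The time $s$ is independent of link $i$ and of the coins of node $i$. The expected time from $s$ until node $i+1$ holds a label at least $b$ is thus at most
$$\frac1{\rho_i}+\frac{q_i^{k_i}}{\varepsilon_i\rho_i}.$$

A version born at $u$ no longer counts in $\Delta_{N+1}$ once the destination holds a label at least $\lceil u/L\rceil$. The wait $L\lceil u/L\rceil-u$ averages to $(L-1)/2$, and labels are independent of $G$. Summing over births gives the bound on $X$.

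**Rates.** Let $\nu_i$ be the upper limit of the expected number of bursts of node $i$ per slot. A burst has mean length at most $\kappa_i(k_i)$, so it suffices to prove $\nu_i\le\min\{1/L,3/\sigma_i\}$.

A label that starts a burst at node $i+1$ has already started one at node $i$ and has just crossed link $i$. Hence
$$\nu_{i+1}\le\nu_i\le1/L,\qquad \nu_{i+1}\le\rho_i.$$

Call a burst of node $l$ starting at $s$ *failed* if $C_l=0$ throughout $[s,s+k_l)$. Failed bursts have rate at most $\nu_lq_l^{k_l}$. If a burst has not failed, node $l$ transmits successfully in slot $g_l(s)-1$. The label of that burst then either reaches node $l+1$ at time $g_l(s)$, or has been replaced and never reaches it.

Now fix $j<i$. For every burst of node $i$ starting before $T$, either its label had a failed burst at one of the nodes $j,\dots,i-1$, or it starts at $g(s)$ for some $0\le s<T$. Distinct bursts of node $i$ have distinct labels and distinct starting times. Lemma 1 bounds the expected number of distinct values $g(s)$, and we obtain
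$$\nu_i\le(\sigma_i^2-\sigma_j^2)^{-1/2}+\sum_{l=j}^{i-1}\nu_lq_l^{k_l}.\tag{9}$$

We prove $\nu_i\le3/\sigma_i$ by induction on $i$. The case $\sigma_i=0$ is trivial. If $v_l\ge\sigma_i^2/4$ for some $l<i$, then $\nu_i\le\rho_l\le v_l^{-1/2}\le2/\sigma_i$.

Otherwise, the least $j$ with $\sigma_j^2\ge\sigma_i^2/4$ has $\sigma_j^2<\sigma_i^2/2$. The induction hypothesis gives $\nu_l\le6/\sigma_i$ for $j\le l<i$. Then (9) yields $\nu_i\le(\sqrt2+6/4)/\sigma_i<3/\sigma_i$. ∎

## Appendix D

*Proof of Lemma 2.* Let $\mathcal F_t$ be generated by $U$ and all variables before slot $t$. For fixed $u$, $t_i(u)$ is a stopping time. The action $a_i(t)$ is $\mathcal F_t$-measurable, while $C_i(t)$ is independent of $\mathcal F_t$. Given $\mathcal F_{t_i(u)}$, the successive attempts of node $i$ therefore succeed independently with probability $\rho_i$. Since $G(u-1),m_0,\dots,m_{i-1}$ are $\mathcal F_{t_i(u)}$-measurable, the first claim follows.

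Put $S=\sum_im_i$. A version born at $u$ contributes one to $\Delta_{N+1}(t)$ for $u\le t<u+S+W$. For every integer $H'\ge H$,
$$\sum_{t<T+2H'}\mathbb E[\Delta_{N+1}(t)]\ \ge\ p_gT\,\mathbb E_T\big[\min\{S,H'\}+\min\{W,H\}\big].$$
Divide by $p_gT$, let $T\to\infty$, and then let $H'\to\infty$. This gives (3). Inequality (4) follows from
$$\sum_ih_i\mathbf 1\{w_i\ge h_i\}\le\min\Big\{W,\sum_ih_i\Big\}.\qquad\blacksquare$$

## Appendix E

*Proof of Proposition 2.*

**Marks.** Divide the successive attempts of node $i$ into rounds. A round ends at its first acknowledged attempt or at its $(k+1)$-th attempt, whichever comes first. *Mark* the slot of the last attempt of each round.

The ACK indicators of successive attempts are independent with mean $\rho_if_i$. The numbers of attempts in the rounds are thus i.i.d. with mean $\kappa_i(k+1)$. Let $Q(m)$ count the rounds completed within the first $m$ attempts. By the strong law and bounded convergence,
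$$\mathbb E\Big[\max_{m\le T}\big|Q(m)-m/\kappa_i(k+1)\big|\Big]=o(T).$$
Feasibility then gives
$$\mathbb E[\text{number of marks before }T]\le\frac{\alpha_iT}{\kappa_i(k+1)}+o(T).\tag{10}$$

**A version that meets no mark may stall.** Let $E$ be the event that $[t_i(u),t_i(u)+h)$ contains no mark. On $E$, this interval contains at most $k$ attempts, and none of them is acknowledged.

Condition on $u$, $U$ and the entire sequences $G$, $B_i$ and $(C_j,B_j)_{j<i}$. This determines $a_i$, $t_i(u)$ and $E$. The variables $C_i(t)$ remain independent. Wherever $B_i(t)=0$, the conditional probability of $C_i(t)=0$ is $q_i/(1-\rho_if_i)\ge q_i$.

On $E$, all attempts in the interval therefore fail with conditional probability at least $q_i^k$. In that case $w_i\ge h-k$. Hence
$$\mathbb P_T(w_i\ge h-k)\ge q_i^k\,\mathbb P_T(E).\tag{11}$$

**Each mark serves few versions.** Call the version born at $u$ *crowded* if more than $(1+\delta)p_gn$ versions are born in $[u,u+n)$. Under $\mathbb P_T$, the number of these births is $1+\mathrm{Bin}(n-1,p_g)$. Its second moment about $p_gn$ is at most $p_gn+1$. Thus
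$$\mathbb P_T(\text{crowded})\le\frac2{\delta^2p_gn},\tag{12}$$
where the bound is trivial if $p_gn<1$. Any interval of $n$ slots contains at most $(1+\delta)p_gn$ uncrowded births, as one sees by considering the first of them.

Let $S_i=\sum_{j<i}m_j$ and $\mu_i=\sum_{j<i}1/\rho_j$. Let $F$ be the event that the version is uncrowded, $W\le y$ and $|S_i-\mu_i|<z$. Lemma 2, Chebyshev's inequality and (12) give
$$\mathbb P_T(F)\ge\mathbb P_T(W\le y)-\frac{\sigma_i^2}{z^2}-\frac2{\delta^2p_gn}.$$

On $F$, all slots of $[t_i(u),t_i(u)+h)$ lie in $u+J$, where
$$J=\mathbb Z\cap(\mu_i-z,\ \mu_i+z+y+h]$$
is a deterministic interval of $n$ integers. On $F\setminus E$, the version is therefore an uncrowded birth in $s-J$ for some mark $s\le T+\max J$. Each mark accounts for at most $(1+\delta)p_gn$ such births. Using (10) and dividing by $p_gT$, we get
$$\mathbb P_T(F\setminus E)\le\frac{(1+\delta)n\alpha_i}{\kappa_i(k+1)}+o(1).$$
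Substituting $\mathbb P_T(E)\ge\mathbb P_T(F)-\mathbb P_T(F\setminus E)$ into (11) proves (5). ∎

## Appendix F

*Proof of Theorem 2.*

**Upper bound.** Take $L=L^*(\boldsymbol\alpha/4)$, $I=I_{\boldsymbol\alpha/4}(L)$ and $\varepsilon_i=\alpha_i/4$. Let $k_i=\lfloor\varepsilon_i\ell_i\rfloor$ for $i\in I$, and $k_i=\infty$ otherwise. Since $\ell_i\ge L$, (6) gives $\sum_iq_i^{k_i}\le1/4$. In particular, every $k_i\ge1$.

For $i\in I$ we have $\kappa_i(k_i)\le k_i\le\varepsilon_i\ell_i$. For $i\notin I$ we have $\kappa_i(k_i)=1/(\rho_if_i)\le\varepsilon_i\ell_i$. Proposition 1 thus gives $R_i\le4\varepsilon_i=\alpha_i$.

For $i\in I$, we also have $\rho_i\varepsilon_i\ell_i\ge\rho_ik_i\ge1-q_i^{k_i}\ge3/4$. Therefore
$$\frac X{p_g}\le\frac L2+\frac43\sum_{i\in I}\ell_iq_i^{k_i}\le\frac L2+\frac L3\le L.$$

**Lower bound.** Take a feasible policy with $X<\infty$. By (3), $X\ge0$. Put $L=\lceil8(X+1)/p_g\rceil$, so that $L\ge8$ and $p_gL\ge8$. By (3), $\mathbb P_T(W\le L)\ge7/8-o(1)$.

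Let $i\in I_{180\boldsymbol\alpha}(L)$ and $k=\lfloor180\alpha_i\ell_i\rfloor$. Then $k\le\ell_i$ and $k\rho_if_i<1$, so
$$\kappa_i(k+1)\ge\sum_{j=0}^k(1-j\rho_if_i)\ge\frac{k+1}2\ge90\alpha_i\ell_i.$$
Apply Proposition 2 with $y=\lceil\ell_i\rceil\le9\ell_i/8$, $z=3y$, $h=2y$ and $\delta=1$. Then $n=9y$ and $h-k\ge\ell_i$. For large $T$, the bracket in (5) is at least
$$\frac78-\frac19-\frac1{36}-\frac9{40}-o(1)>\frac12.$$
Now (4), with $h_i=\ell_i$, yields
$$\frac12\sum_{i\in I_{180\boldsymbol\alpha}(L)}\ell_i\,q_i^{\lfloor180\alpha_i\ell_i\rfloor}\le\frac X{p_g}\le\frac L8.$$
Hence $L^*(180\boldsymbol\alpha)\le L\le(8X+9)/p_g$, which gives the claim. ∎

## Appendix G

*Proof of Theorem 3.* Write $q=1-\rho$ and $\lambda=\ln M$. Implied constants depend only on $p_g$ and $\rho$, and $M$ is large in terms of these. Note that $\alpha\le M^{-1/2}$.

The function $\kappa$ is increasing and concave, with $\kappa(0)=0$ and $\kappa(1)=1$. Thus $1\le\kappa(x)\le x$ for $x\ge1$, and $\kappa(x)/\kappa(K)$ lies between $1$ and $x/K$. Uniformly in $f$,
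$$x=K+O(\ln\lambda)\quad\Longrightarrow\quad\kappa(x)=\kappa(K)\big(1+O(\ln\lambda/\lambda)\big).\tag{13}$$

**Upper bound.** Put $n_1=\lceil M\lambda^3\rceil$. For all $i\ge0$, choose
$$k_i=\big\lceil\log_{1/q}\big((i+M)\ln^3(i+M)\big)\big\rceil,\qquad\varepsilon_i=\frac\alpha\lambda,\qquad L=\Big\lceil\frac{\kappa(k_{n_1})}{\alpha(1-1/\lambda)}\Big\rceil.$$
Comparison with an integral gives $\sum_{i\ge0}q^{k_i}=O(\lambda^{-2})$, so Proposition 1 applies.

For $i\le n_1$, we have $R_i\le\alpha/\lambda+\kappa(k_{n_1})/L\le\alpha$. A relay $i>n_1$ exists only if $M=\alpha^{-2}$. For such a relay, $\sigma_i=\sqrt{iq}/\rho$ and
$$\frac{3\kappa(k_i)}{\sigma_i}=O\Big(\frac{\ln i}{\sqrt i}\Big)=O\Big(\frac{\ln n_1}{\sqrt{n_1}}\Big)=O\Big(\frac\alpha{\sqrt\lambda}\Big).$$
Hence $R_i\le\alpha$ here too, and the policy is feasible. Its excess satisfies
$$\frac X{p_g}\le\frac{\kappa(k_{n_1})}{2\alpha(1-1/\lambda)}+O\Big(\frac1{\alpha\lambda}\Big).$$
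Since $k_{n_1}=K+O(\ln\lambda)$ and $\kappa(K)\ge1$, (13) gives the upper bound in (7).

**Lower bound.** Set
$$n_0=\Big\lceil\frac M{\lambda^3}\Big\rceil,\quad k=\Big\lfloor\log_{1/q}\frac M{\lambda^6}\Big\rfloor,\quad z=h=\Big\lceil\frac1{\alpha\lambda}\Big\rceil,\quad\delta=\frac1\lambda,\quad A=\frac{\kappa(k+1)}\alpha.$$
These choices satisfy
$$n_0\le N+1,\qquad n_0q^k\ge\lambda^3,\qquad h\ge\frac{\sqrt M}\lambda>2k,\qquad\frac hA=O\Big(\frac1\lambda\Big),\qquad\frac Ah=O(\lambda^2).$$
By (13), it suffices to show that every feasible policy has $X/p_g\ge\frac A2(1-O(1/\lambda))$. We may assume $X/p_g\le A$.

Fix an integer $0\le y\le A$ and a link $i<n_0$. Both $\sigma_i^2/z^2$ and $2/(\delta^2p_gn)$ are $O(1/\lambda)$. The last term in the bracket of (5) is
$$\frac{(1+\delta)(y+3h)}A=\frac yA+O\Big(\frac1\lambda\Big).$$
Since $h-k\ge h/2$, Proposition 2 gives
$$\mathbb P_T(w_i\ge h/2)\ge q^k\Big[\mathbb P_T(W\le y)-\frac yA-O\Big(\frac1\lambda\Big)\Big]-o(1).$$

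Sum this over $i<n_0$. By (4), the left sides total at most $2A/h+o(1)=O(\lambda^2)+o(1)$. Dividing by $n_0q^k\ge\lambda^3$ yields
$$\mathbb P_T(W\le y)\le\frac yA+O\Big(\frac1\lambda\Big)+o(1).$$
Finally, (3) with $H=\lfloor A\rfloor+1$ gives
$$\frac X{p_g}\ge\limsup_{T\to\infty}\sum_{y=0}^{\lfloor A\rfloor}\mathbb P_T(W>y)\ge\sum_{y=0}^{\lfloor A\rfloor}\Big(1-\frac yA\Big)-O\Big(\frac A\lambda\Big)\ge\frac A2-O\Big(\frac A\lambda\Big).\qquad\blacksquare$$

## References

[1] E. Delfani and N. Pappas, "From timestamps to versions: Version AoI in single- and multi-hop networks," arXiv:2507.23433, 2025.

[2] E. Delfani and N. Pappas, "Version-aware communication in multi-hop IoT networks with feedback," arXiv:2607.04996, 2026.

[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *IEEE INFOCOM*, 2012.

[4] R. D. Yates, "The age of gossip in networks," in *IEEE ISIT*, 2021.

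[5] E. T. Ceran, D. Gündüz, and A. György, "Average age of information with hybrid ARQ under a resource constraint," *IEEE Trans. Wireless Commun.*, vol. 18, no. 3, 2019.

[6] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, vol. 21, no. 3, 2019.

[7] S. Feng and J. Yang, "Age of information minimization for an energy harvesting source with updating erasures: With and without feedback," arXiv:1808.05141, 2018.

[8] S. Banerjee and S. Ulukus, "Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback," arXiv:2611.36546, 2026.

[9] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, vol. 27, no. 3, 2019.

[10] Y. Gu, Q. Wang, H. Chen, Y. Li, and B. Vucetic, "Optimizing information freshness in two-hop status update systems under a resource constraint," arXiv:2007.02531, 2020.

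[11] V. Tripathi, R. Talak, and E. Modiano, "Information freshness in multihop wireless networks," *IEEE/ACM Trans. Netw.*, vol. 31, no. 2, 2023.

[12] P. Kaswan and S. Ulukus, "Timely tracking of a remote dynamic source via multi-hop renewal updates," arXiv:2304.01989, 2023.

[13] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, 1959.

[14] M. Bramson and D. Griffeath, "Clustering and dispersion rates for some interacting particle systems on $\mathbb Z$," *Ann. Probab.*, vol. 8, 1980.

[15] U. Niesen, C. Fragouli, and D. Tuninetti, "On capacity of line networks," *IEEE Trans. Inf. Theory*, vol. 53, no. 11, 2007.
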